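\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{define}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\agt}{\mathcal{A}}
\newcommand{\tsk}{\mathcal{Q}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\neighb}{\overline{\mathcal{N}}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\dg}{\mathrm{d}}
\DeclareMathOperator{\submax}{max^{(2)}}

\begin{document}
\title{A Short Convergence Proof for Distributed Task Allocation with Partially Unknown Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short convergence proof for d-PBRAG, the distributed task allocation dynamics of Mandal, Khajenejad and Mart\'inez, in which rewards are known only through converging sequences. The original analysis rests on network-wide agreement on the two largest rewards. We replace agreement on the second one by two one-sided inequalities. These give a single error bound, from which the theorems for constant and for time-varying step sizes both follow. As originally stated, the two theorems allow agents to tie for the best reward, and in that generality they are false. We prove them for all limiting rewards for which they are true, namely those with a unique best agent for each task, and we also treat ties that the agents observe consistently. Finally, we show that no deterministic online algorithm converges to a Nash equilibrium under arbitrary ties.
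\end{abstract}

\section{Introduction}
Consider a group of agents that must divide a set of tasks while they are still learning what each task is worth to them. Mandal, Khajenejad and Mart\'inez~\cite{MKM} model this as a game in which every agent places a weight in $[0,1]$ on every task. They propose a projected best-response ascending gradient dynamics (PBRAG) for known rewards, and a distributed version (d-PBRAG) for rewards that are revealed asymptotically. Their main result, \cite[Thm.~6.4]{MKM}, asserts that d-PBRAG converges to a Nash equilibrium (NE). Here we ask how little the agents need to agree on for this to happen.

\paragraph{Literature review}
Max-consensus on a strongly connected graph terminates in finite time; see e.g.~\cite{NAR,MDG}. It is used to settle competing bids for tasks in~\cite{CBH}, while~\cite{HOT,DFG} track the maximum of inputs that change with time. The d-PBRAG dynamics periodically restarts a max-consensus, along with a similar routine for the second largest value. The analysis in~\cite{MKM} characterizes the NE by cases, treats PBRAG with the LaSalle invariance principle, and establishes agreement on both values. It then studies constant step sizes, and adapts that argument to time-varying ones. We know of no other proof of these results. Our numbering and comments refer to the arXiv version of~\cite{MKM}, which we have not compared with the journal text.

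\paragraph{Contributions}
We observe that an agent never needs the second largest reward. For a losing agent, it is enough that its estimate of this value be at least its own reward. For a winning agent, it is enough that the estimate be below the maximum. Both facts can be read off the update rule (Lemma~\ref{lem:onesided}). They lead to one error bound (Lemma~\ref{lem:error}), and the main theorem follows by substituting its step sizes. The bound also gives a rate and allows a shorter period.

We cannot prove \cite[Thms.~6.3 and~6.4]{MKM} exactly as printed, because they fail when the best reward is tied (Theorem~\ref{th:counter}). Our one additional hypothesis concerns such ties, and it is vacuous without them. The results for known rewards, \cite[Thms.~5.2 and~5.3]{MKM}, are recovered in full, with no invariance principle. No result of~\cite{MKM} is used, but three of its ideas are kept: the monotonicity of winning weights under PBRAG, the two-phase count of its convergence time, and the division of each period of d-PBRAG into an early and a late part.

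\section{Preliminaries}
We collect the conventions used in the paper.

\subsection{Notations}
Let $[x]_0^1 := \max\{0,\min\{x,1\}\}$. For a finite set $X$ of reals, $\submax X$ is its largest element other than $\max X$. The case of a singleton is left undefined in~\cite{MKM}, and we put $\submax\{x\} := x$.

Every weight below evolves in $[0,1]$ as $x(t+1)=[x(t)+h(t)]_0^1$, so it moves by $h(t)$ unless an endpoint stops it. Hence a run of non-negative (resp.~non-positive) increments of total size at least one brings it to $1$ (resp.~$0$). We call this \emph{saturation}.

\subsection{Game theory}
A strategy profile is an NE if no player can raise its utility by changing only its own strategy.

\subsection{Graph theory}
Agents communicate over a strongly connected directed graph. The set $\neighb_i$ consists of $i$ and its in-neighbors. We let $\dg \geq 1$ be the diameter or any integer upper bound on it, so that every node reaches every other along at most $\dg$ arcs.

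\section{Problem Formulation}
The model is that of~\cite{MKM}. Agent $i \in \agt := \{1,\dots,n\}$ has a reward $f_i(q) \geq 0$ for task $q \in \tsk := \{1,\dots,m\}$. A partition of the tasks among the agents is \emph{optimal} if it maximizes the total reward. Let
\[
F^q := \max_{i \in \agt} f_i(q), \qquad \dom^q := \{i \in \agt \mid f_i(q) = F^q\}.
\]
The members of $\dom^q$ are the \emph{dominating agents} for $q$. In the \emph{weight game}, agent $i$ chooses the $i$th row of a matrix $\W = (w_i^q) \in [0,1]^{n\times m}$ and receives
\begin{equation}\label{eq:utility}
U_i := \sum_{q \in \tsk} u_i^q w_i^q, \quad u_i^q := f_i(q) - \max_{j \neq i} f_j(q) w_j^q .
\end{equation}
The allocation $C(\W)$ gives agent $i$ the tasks with $w_i^q = 1$. The two assumptions of~\cite{MKM} are in force throughout.

\begin{assume}[Non-trivial tasks]\label{as:nontrivial}
$\dom^q \neq \agt$ for all $q \in \tsk$.
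\end{assume}

\begin{assume}[Converging rewards]\label{as:converge}
At time $t$, agent $i$ observes values $z_i^q(t)$, and $z_i^q(t) \to f_i(q)$ as $t \to \infty$.
\end{assume}

The gap and the spread of task $q$ are
\[
\delta^q := F^q - \max_{j \notin \dom^q} f_j(q), \qquad \Delta^q := F^q - \min_{j \in \agt} f_j(q),
\]
and they satisfy $0 < \delta^q \leq \Delta^q \leq F^q$. The tasks do not interact, so in proofs we fix $q$ and drop it from the notation.

\begin{problem}
Determine the rewards for which PBRAG and d-PBRAG are guaranteed to converge to an NE of the weight game.
\end{problem}

\section{On Nash Equilibria of the Weight Game}
The utility $U_i$ is linear in the weights of agent $i$, with slopes $u_i^q$. Thus $\W$ is an NE if and only if, for all $i$ and $q$,
\begin{equation}\label{eq:ne}
u_i^q > 0 \Rightarrow w_i^q = 1, \qquad u_i^q < 0 \Rightarrow w_i^q = 0 .
\end{equation}
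We need only the sufficiency half of \cite[Lem.~4.2]{MKM}.

\begin{lemma}[A sufficient condition for equilibrium]\label{lem:ne}
Suppose that, for each task, some dominating agent has weight $1$ and all non-dominating agents have weight $0$. Then $\W$ is an NE.
\end{lemma}
\begin{proof}
Let $i \in \dom$ have $w_i = 1$. Then $u_i \geq 0$. For $j \neq i$ we have $u_j = f_j - F \leq 0$, with strict inequality only if $j \notin \dom$, in which case $w_j = 0$. So \eqref{eq:ne} holds.
\end{proof}

In particular, let $\chi_i^q := 1$ for $i \in \dom^q$ and $\chi_i^q := 0$ otherwise. Then $\W^* := (\chi_i^q)$ is an NE. If each task has a unique dominating agent, then $C(\W^*)$ gives each task to its best agent, and so it is the unique optimal partition.

\section{Projected Gradient Ascent with Known Rewards}
For step sizes $\gamma_i^q > 0$, PBRAG is the dynamics
\begin{equation}\label{eq:pbrag}
w_i^q(t+1) = \big[w_i^q(t) + \gamma_i^q u_i^q(t)\big]_0^1,
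\end{equation}
where $u_i^q(t)$ is evaluated at $\W(t)$. Its fixed points are the matrices that satisfy \eqref{eq:ne}, that is, the NE. The next result comprises \cite[Thms.~5.2 and~5.3]{MKM}.

\begin{theorem}[Convergence of PBRAG]\label{th:pbrag}
Every trajectory of \eqref{eq:pbrag} in $[0,1]^{n \times m}$ converges to an NE. If each task has a unique dominating agent, then $\W(t) = \W^*$ for all $t \geq 2N$, where $N := \lceil (\min_{i,q}\gamma_i^q \cdot \min_q \delta^q)^{-1} \rceil$.
\end{theorem}
\begin{proof}
Dominating agents have non-negative slopes, so their weights are non-decreasing and converge. Let $i \in \dom$ have the largest limit, $\ell$. Then $u_i(t) \geq \min\{\delta, F(1-\ell)\}$ for all $t$. If $\ell < 1$, saturation would bring $w_i$ to $1$; hence $\ell = 1$. For $j \notin \dom$ we get $u_j(t) \leq F - \delta - F w_i(t) \to -\delta$, so $w_j(t)$ is eventually $0$. By Lemma~\ref{lem:ne}, the limit is an NE.

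If $\dom = \{i\}$, then $u_i \geq \delta$, so $w_i = 1$ from time $N$ on. From then on $u_j \leq -\delta$ for $j \neq i$, so $w_j = 0$ from time $2N$ on.
\end{proof}

\section{Distributed Task Allocation}
We now turn to the main result, whose proof is independent of the previous section. Fix an integer $T \geq \dg+2$ and write
\[
t = kT + r, \qquad 0 \leq r < T .
\]
We call $k$ the \emph{period} of $t$. At the start of period $k \geq 1$, agent $i$ takes the \emph{sample} $v_i^q := z_i^q(kT)$ and sets $M_i^q(kT) = S_i^q(kT) = v_i^q$. For $r \geq 1$, it computes
\begin{align*}
M_i^q(t) &= \max_{j \in \neighb_i} M_j^q(t-1),\\
S_i^q(t) &= \submax\Big(\{S_j^q(t-1)\}_{j \in \neighb_i} \cup \{M_i^q(t-1), v_i^q\}\Big).
\end{align*}
With step sizes $\gamma_i^q(t) > 0$, the weights follow
\begin{subequations}\label{eq:dpbrag}
\begin{align}
w_i^q(t+1) &= \big[w_i^q(t) + \gamma_i^q(t)\, g_i^q(t)\big]_0^1,\\
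g_i^q(t) &:= z_i^q(t) - \tfrac12\big(M_i^q(t) + S_i^q(t)\big).
\end{align}
\end{subequations}
This is d-PBRAG, \cite[Eq.~(11)]{MKM}, written one period at a time. The matrix $\W(0) \in [0,1]^{n\times m}$ and the initialization of period $0$ are arbitrary. The following lemma is all we need to know about the communication.

\begin{lemma}[One-sided bounds on the estimates]\label{lem:onesided}
Fix a task and a period $k \geq 1$, and let $a := \max_j v_j$. Each $M_i(t)$ and $S_i(t)$ is one of the samples, and
\begin{enumerate}
\item if $v_i < a$ and $r > \dg$, then $M_i(t) = a$ and $S_i(t) \geq v_i$;
\item if some $j$ with $v_j < a$ reaches $i$ along at most $r$ arcs, then $S_i(t) < a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each update returns one of its arguments, so only samples occur. The property $M_i = a$ persists and spreads one arc per step, so it holds everywhere for $r \geq \dg$. In case~1, the set defining $S_i(t)$ therefore contains both $a$ and $v_i < a$, whence $S_i(t) \geq v_i$. Next, if a set of samples has an element below $a$, then its $\submax$ is below $a$. So the property $S_i < a$ also persists and spreads one arc per step, which gives case~2.
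\end{proof}

When several agents dominate, a sample below $a$ may belong to one of them. The next condition rules this out.

\begin{define}[Consistent task]
A task is \emph{consistent} if its dominating agents have equal samples in all sufficiently late periods.
\end{define}

A task with a unique dominating agent is always consistent. So is a task whose dominating agents eventually know their rewards exactly.

\begin{lemma}[Error bound for arbitrary step sizes]\label{lem:error}
Suppose that $i \notin \dom^q$ or that $q$ is consistent. Let $0 < c < \delta^q/2$, and suppose that for all large $k$,
\begin{equation}\label{eq:late}
c \sum_{s=\dg+1}^{T-1} \gamma_i^q(kT+s) \geq 1 .
\end{equation}
Then, for all large $k$, we have $w_i^q(kT) = \chi_i^q$ and, throughout period $k$,
\begin{equation}\label{eq:error}
|w_i^q(t) - \chi_i^q| \leq \Delta^q \sum_{s=0}^{\dg} \gamma_i^q(kT+s).
\end{equation}
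\end{lemma}
\begin{proof}
Define $\eta \in (0,\delta/4)$ by $c = \delta/2 - 2\eta$. Consider periods so late that $|z_j(t) - f_j| \leq \eta$ for all $j$. All samples then lie in $[F-\Delta-\eta,\,F+\eta]$, and those of non-dominating agents are at most $F-\delta+\eta < F-\eta \leq a$.

\emph{Case (i): $i \notin \dom$.} At every step, $g_i(t) \leq \Delta - \delta + 2\eta \leq \Delta$. For $r > \dg$, Lemma~\ref{lem:onesided}(1) gives
\[
g_i(t) \leq f_i + \eta - \tfrac12\big((F-\eta) + (f_i-\eta)\big) \leq -c .
\]

\emph{Case (ii): $i \in \dom$.} At every step, $g_i(t) \geq -2\eta \geq -\Delta$. By consistency, in late periods only non-dominating agents have samples below $a$. Hence, whenever $S_i(t) < a$,
\begin{equation}\label{eq:up}
g_i(t) \geq F - \eta - \tfrac12\big((F+\eta) + (F-\delta+\eta)\big) = c .
\end{equation}
By Lemma~\ref{lem:onesided}(2) and $\dom \neq \agt$, this applies for all $r > \dg$.

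In both cases, the increments with $r > \dg$ point toward $\chi_i$, and by \eqref{eq:late} their total size is at least one. By saturation, the next period starts with $w_i = \chi_i$. Only its steps with $r \leq \dg$ can move $w_i$ away, each by at most $\gamma_i(t)\Delta$.
\end{proof}

Both theorems on d-PBRAG now follow. We begin with the counterpart of \cite[Thm.~6.3]{MKM}.

\begin{theorem}[d-PBRAG with constant step sizes]\label{th:constant}
Let $\varepsilon,\nu \in (0,1)$ and $\mu := (1-\nu)\min_q \delta^q/2$. Suppose that $\gamma_i^q(t) = \alpha_i^q > 0$ and that, with $\alpha := \min_{i,q}\alpha_i^q$,
\[
\alpha_i^q \leq \frac{\varepsilon}{(\dg+1)\Delta^q}, \qquad T \geq \dg + 1 + \frac{1}{\alpha\mu}.
\]
Then, for all large $t$,
\begin{enumerate}
\item $w_i^q(t) = 1$ if $i \in \dom^q$, the task $q$ is consistent, and either $i$ has an in-neighbor outside $\dom^q$ or $z_i^q$ is eventually constant;
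\item $w_j^q(t) \leq \varepsilon$ if $j \notin \dom^q$.
\end{enumerate}
Property~1 always applies to a unique dominating agent. If it applies to all dominating agents, then $C(\W(t)) = C(\W^*)$ for all large $t$.
\end{theorem}
\begin{proof}
Condition \eqref{eq:late} holds with $c = \mu$, and \eqref{eq:error} gives Property~2. For Property~1, we know that $w_i(kT) = 1$ for large $k$, so it suffices to show that eventually $g_i(t) \geq 0$. If $i$ has an in-neighbor outside $\dom$, then $g_i(t) = 0$ for $r = 0$, and \eqref{eq:up} applies for $r \geq 1$ by Lemma~\ref{lem:onesided}(2). If $z_i$ is eventually constant, then $z_i(t) = a$, which bounds $M_i(t)$ and $S_i(t)$. The last two claims follow from strong connectivity and from $\varepsilon < 1$, respectively.
\end{proof}

Next is the main theorem, the counterpart of \cite[Thm.~6.4]{MKM}. There the last time of period $k$ is printed as $2kT-1$, which we read as $(k+1)T-1$.

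\begin{theorem}[Convergence of d-PBRAG]\label{th:main}
Let $T \geq 2\dg+1$ and
\[
\gamma_i^q(kT+r) = \begin{cases} \alpha_i^q(k) > 0, & 0 \leq r < 2\dg,\\ \beta_i^q(k) > 0, & 2\dg \leq r < T,\end{cases}
\]
where $\alpha_i^q(k) \to 0$ and $\beta_i^q(k) \to \infty$. If $i \notin \dom^q$ or $q$ is consistent, then throughout every sufficiently late period $k$,
\[
|w_i^q(t) - \chi_i^q| \leq (\dg+1)\,\Delta^q \alpha_i^q(k).
\]
Hence $\W(t)$ converges to the NE $\W^*$ if all tasks are consistent, and in particular if each has a unique dominating agent.
\end{theorem}
\begin{proof}
Take $c = \delta/4$ in Lemma~\ref{lem:error}. Since $\dg < 2\dg \leq T-1$, the sum in \eqref{eq:late} contains the term $\beta_i(k) \to \infty$, and the sum in \eqref{eq:error} equals $(\dg+1)\alpha_i(k)$.
\end{proof}

\begin{remark}[On the choice of parameters]
In~\cite{MKM}, the constant step sizes satisfy $\alpha_i^q \leq \varepsilon/(2\dg\Delta^q)$ with $T > 2\dg + (\alpha\mu)^{-1} + 1$, and the time-varying ones require $T > 2\dg+1$. As $\dg \geq 1$, these conditions imply ours. The gain comes from not waiting for the second largest value to cross the network.
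\end{remark}

\section{On Tied Dominating Agents}
Under Assumptions~\ref{as:nontrivial} and~\ref{as:converge} alone, \cite[Thm.~6.3]{MKM} asserts that every dominating agent eventually keeps weight $1$, and \cite[Thm.~6.4]{MKM} asserts convergence to an NE. Lemma~\ref{lem:onesided} shows that any tie defeats both claims.

\begin{theorem}[Failure of d-PBRAG under ties]\label{th:counter}
Suppose that $|\dom^q| \geq 2$ for some $q$. On any strongly connected graph, there are sequences satisfying Assumption~\ref{as:converge} such that
\begin{enumerate}
\item with the parameters of Theorem~\ref{th:constant}, every agent $j$ has $w_j^q(t) < 1$ infinitely often;
\item with the parameters of Theorem~\ref{th:main}, $\W(t)$ does not converge to an NE.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $p(k)$ alternate between two dominating agents, and let $0 < \eta_k \to 0$. Put $z_{p(k)}(kT) := F + 2\eta_k$, and $z_j(t) := f_j$ in all other cases. For $k \geq 1$, $j \neq p(k)$ and $t = (k+1)T-1$, Lemma~\ref{lem:onesided}(1) gives
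\[
g_j(t) \leq f_j - \tfrac12(F + 2\eta_k + f_j) \leq -\eta_k ,
\]
so $w_j(t+1) < 1$. Every agent differs from $p(k)$ infinitely often, which proves Property~1. For Property~2, choose $\eta_k := 1/\min_j \beta_j(k)$. Then $w_j(t+1) = 0$, so the only possible limit of each weight on this task is $0$. At that limit, a dominating agent has $u_i = F > 0$ and $w_i = 0$, contrary to \eqref{eq:ne}.
\end{proof}

Thus, for given limiting rewards, each of the two theorems of~\cite{MKM} holds for all converging sequences if and only if every task has a unique dominating agent. The failure does not come from our convention on $\submax$. For three agents on a complete graph with rewards $(1,1,0)$, no singleton arises in the construction above.

\begin{remark}[On the last condition in Theorem~\ref{th:constant}(1)]
Consistency alone does not keep a weight exactly at $1$. Let all dominating agents observe $F + 1/(t+1)$, and let $i \in \dom$ have only dominating in-neighbors. At $r = 1$ we have $M_i(t) = S_i(t) = z_i(kT) > z_i(t)$, so $w_i(kT+2) < 1$ for all $k \geq 1$.
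\end{remark}

Changing the algorithm does not restore the unrestricted claim. The proof is a diagonal argument of the kind used by Gold~\cite{Gold} for identification in the limit.

\begin{theorem}[No online rule handles all ties]
Let $n \geq 3$ and $m = 1$. No deterministic rule that computes $\W(t)$ from the observations up to time $t$ converges to an NE for all data satisfying Assumptions~\ref{as:nontrivial} and~\ref{as:converge}.
\end{theorem}
\begin{proof}
Suppose that some rule does. Let $z_j \equiv 0$ for $j \geq 3$, and proceed in stages $s = 1,2,\dots$. In stage $s$, hold $(z_1,z_2)$ at $(1+1/s,1)$ if $s$ is odd, and at $(1,1+1/s)$ if $s$ is even. If the stage lasted forever, the dominating agent would be unique. The only NE would then be $\W^*$, by Theorem~\ref{th:pbrag} applied to a constant trajectory. So $w_1(t)$ would tend to $1$ for odd $s$, and to $0$ for even $s$. End the stage after its first time at which $w_1(t)$ is within $1/3$ of this value. The resulting observations converge to $(1,1,0,\dots,0)$, yet $w_1(t)$ does not converge.
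\end{proof}

\section{Conclusion and Future Work}
We derived the convergence of d-PBRAG from two one-sided bounds on the agents' estimates and one error bound, without agreement on the second largest reward. The first of these bounds also showed that the original statements hold exactly when the dominating agents are unique.

It remains to determine the behavior of d-PBRAG when tied rewards are observed with random, rather than adversarial, errors.

\end{document}
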